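# Positive Solutions from Zero Data for the Kinetic Fokker-Planck Equation and the Velocity Cutoff in the Neural Network Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network solutions of the kinetic Fokker-Planck equation are trained on a bounded set of velocities, and the convergence theorem of Hwang, Jang, Jo and Lee assumes that the error is already small at the cutoff. We ask whether nonnegativity can replace this assumption as the cutoff tends to infinity. For locally bounded approximations, the answer is yes for inflow data on an interval and for specular reflection in every dimension. For inflow data it is no in every bounded convex $C^2$ domain of dimension $d\ge2$, because Widder's uniqueness theorem fails there. We construct a strictly positive classical solution, continuous up to the boundary, with zero initial and inflow data. It has Gaussian velocity tails at each time and is bounded by $Ce^{K|v|^3}$ on bounded time intervals. The exponent $3$ is optimal.

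## 1. Introduction

### 1.1. Motivation

Hwang, Jang, Jo and Lee [7] approximate the kinetic Fokker-Planck equation on an interval by minimizing a residual loss over the velocities $|v|\le10$. The loss has no boundary term at $|v|=10$. Their convergence result [7, Theorem 3.6] assumes instead that the error and its velocity derivative are small there. They also observe that a small loss does not make the network nonnegative, and they propose extending the method to higher dimensions.

Nonnegativity is easy to impose on a network, and for the heat equation it replaces every condition at infinity. This suggests a question.

> If the networks are nonnegative and the cutoff tends to infinity, can the assumption at the cutoff be dropped?

The underlying issue is whether a nonnegative solution is determined by its initial and boundary data alone. This is true in the whole space, and an absorbing wall, which only removes particles, might seem harmless. We show that in dimension two and higher it destroys uniqueness.

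### 1.2. A brief history of related results

#### 1.2.1. Uniqueness without walls

Tychonoff [21] and Widder [23] proved uniqueness for the heat equation under Gaussian growth and under nonnegativity, respectively. Widder's theorem was extended to Kolmogorov operators in the whole space by Polidoro [18]; see also [13] and [2, Theorem 3.6]. For locally uniformly parabolic equations, nonuniqueness of nonnegative solutions was studied by Murata [16]. Its relation to intrinsic ultracontractivity is surveyed in [17, Section 6].

#### 1.2.2. The Fokker-Planck equation in a domain

Weak solutions were studied by Carrillo [4], Zhu [24] and Valentini [22], and the absorbing problem by Hwang, Jang and Velázquez [9] and Hwang, Jang and Jung [8]. Lelièvre, Ramil and Reygner [14] proved uniqueness of bounded classical solutions. Ramil and Rousset [20] treat bounded solutions in general phase-space domains, and Ramil [19] gives two-sided bounds for the absorbed kernel on an interval.

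The uniqueness statements in these works assume global boundedness or integrability. The closest nonuniqueness result we know is [10]. It concerns an inelastic wall, and its mechanism is located at zero velocity. Ours is located at infinite velocity.

#### 1.2.3. Neural networks for kinetic equations

Hwang and Son [11] impose conservation laws as constraints. Abdo, Chai, Hu and Yang [1] give error estimates for the Boltzmann equation with truncated velocities. Ko, Son, Cho and Lee [12] show that an unweighted $L^2$ loss does not control the error for the nonlinear BGK model. In our example the wrong limit is itself an exact positive solution of a linear problem.

### 1.3. The Fokker-Planck equation

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain with $C^2$ boundary and diameter $D$. We take $\Omega=(-1,1)$ when $d=1$. Choose the origin and $r>0$ so that $\{|x|<2r\}\subset\Omega$. Write $z=(x,v)$ and
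$$\mathcal O=\Omega\times\mathbb R^d,\qquad \mathcal O_R=\Omega\times\{|v|<R\},\qquad Q_R=(0,T)\times\mathcal O_R .$$
For $\sigma>0$ and $\beta\ge0$ we consider
$$Pf:=\partial_tf+v\cdot\nabla_xf-\nabla_v\cdot(\sigma\nabla_vf+\beta vf)=0,\qquad f(0,\cdot)=f_0. \tag{1.1}$$

### 1.4. Boundary conditions

Let $n_x$ be the outward unit normal, $\gamma=\partial\Omega\times\mathbb R^d$, and $\gamma_-=\{(x,v)\in\gamma: v\cdot n_x<0\}$. The *inflow* condition is $f=g$ on $\gamma_-$, and it is called *absorbing* when $g=0$. The *specular* condition is
$$f(t,x,v)=f\big(t,x,v-2(v\cdot n_x)n_x\big)\quad\text{on }\gamma_-.$$

A *classical solution* is continuous on $[0,T]\times\overline{\mathcal O}$, smooth in $(0,T)\times\mathcal O$, and satisfies (1.1) and the boundary condition pointwise. Nothing is required as $|v|\to\infty$.

### 1.5. Main results, difficulties, and strategy

The results have two parts. Theorem 3.1 shows that nonnegative, locally bounded approximations with vanishing loss converge, for inflow data when $d=1$ and for specular reflection in every dimension. In particular, Widder's theorem holds in these cases.

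Our main result, Theorem 3.3, gives a positive classical solution $G$ of the absorbing problem with $G(0)=0$ whenever $d\ge2$. Proposition 3.4 shows that its growth has the least possible order. Theorem 3.5 gives positive tanh networks with vanishing loss that converge to the wrong solution.

To construct $G$, we start a Langevin particle at very high speed and divide its absorbed density by its survival probability. The difficulty is to show that the limit vanishes as $t\to0$ up to the wall. A surviving particle follows a curve in $\overline\Omega$ that nearly minimizes $\int|\ddot x|^2$. On an interval, such a curve brakes and stops in finite time. In a disk it can follow the spiral $(\cos\log t,\sin\log t)$, which has speed $1/t$. Mass on this spiral leaves every bounded set of velocities as $t\downarrow0$.

A general domain has no explicit spiral, and errors must be controlled over arbitrarily many time scales. We use log-concavity to concentrate the conditioned particle around its own mean path, uniformly in the initial speed. We then show that a minimizing curve can stop only along a normal line. A compactness argument turns this into a lower bound $c/t$ for the mean speed at all intermediate scales.

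### 1.6. Outline of the paper

Section 2 defines the loss and states the tools. Section 3 states the results and proves all of them except Theorem 3.3, which is proved in Section 4. Section 5 concludes.

## 2. Methodology: loss functions and the Langevin process

### 2.1. Loss functions

As in [7], the network has a second output $H$ representing the velocity gradient of its first output $F$. For a cutoff $R$, set
$$\begin{aligned}Loss_R(F,H)={}&\|\partial_tF+v\cdot\nabla_xF-\nabla_v\cdot(\sigma H+\beta vF)\|_{L^2(Q_R)}^2+\|H-\nabla_vF\|^2_{L^2(Q_R)}\\&+\|F(0)-f_0\|^2_{L^2(\mathcal O_R)}+\|F-g\|^2_{L^2((0,T)\times(\gamma_-\cap\{|v|<R\}))}.\end{aligned}$$
In the specular case, $g$ is replaced by the reflected value of $F$.

**Definition 2.1.** A sequence $(f_j,H_j)$ with cutoffs $R_j\to\infty$ is *admissible* if:

- $f_j$ and $H_j$ are smooth in $Q_{R_j}$, and $0\le f_j\in C(\overline{Q_{R_j}})$;
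- $\limsup_j\sup_{Q_R}f_j<\infty$ for each fixed $R$;
- $Loss_{R_j}(f_j,H_j)\to0$.

The bound in the second condition may grow arbitrarily fast with $R$.

**Theorem 2.2** (Li [15, Theorem 2.1], special case). *A function that is $C^1$ near a compact set can be approximated uniformly on that set, together with its first derivatives, by tanh networks with one hidden layer.*

### 2.2. The Langevin process

Under $\mathbb P_z$, let $Z=(X,V)$ start at $z$ and solve
$$dX=V\,dt,\qquad dV=-\beta V\,dt+\sqrt{2\sigma}\,dB.$$
Let $\tau$ be the exit time of $X$ from $\Omega$.

**Theorem 2.3** (Lelièvre, Ramil and Reygner [14, Theorem 2.20]). *The measure $\mathbb P_{z'}(\tau>t,\ Z_t\in\cdot)$ has a density $p_t(z',z)$ that is continuous on $(0,\infty)\times\overline{\mathcal O}\times\overline{\mathcal O}$. It is smooth and positive in the interior, solves $Pp=0$ in $(t,z)$, and vanishes for $z\in\gamma_-$.*

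This density is at most the free Gaussian density. The latter is a centered nondegenerate Gaussian in
$$\Big(x-x'-v'\!\int_0^te^{-\beta s}ds,\ \ v-e^{-\beta t}v'\Big).$$
Its velocity variance is at most $2\sigma t$, and its covariance determinant is comparable to $t^{4d}$ for $t\le1$. Since $\Omega$ is bounded, we obtain
$$p_t(z',z)\le Ct^{-2d}\exp\Big(-\frac{|v-e^{-\beta t}v'|^2}{4\sigma t}\Big)\qquad(t\le1), \tag{2.1}$$
$$p_t(z',z)\le C_t\,e^{-c_t(|v|^2+|v'|^2)}. \tag{2.2}$$
The constants in (2.2) are locally uniform in $t>0$.

We also use two facts about Gaussian measures. They are log-concave, including on path space (Borell [3]), and conditioning on a convex set reduces their fluctuations.

**Theorem 2.4** (Hargé [5], special case). *Let $Y$ be a finite-dimensional Gaussian vector, let $E=\{Y\in K\}$ with $K$ convex and $\mathbb P(E)>0$, and let $\Psi\ge0$ be convex. Then*
$$\mathbb E\big[\Psi(Y-\mathbb E[Y|E])\,\big|\,E\big]\le\mathbb E\,\Psi(Y-\mathbb EY). \tag{2.3}$$

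Inequality (2.3) also holds for $E=\{\tau>S\}$, for any $Y$ jointly Gaussian with $X$ and any such $\Psi$ of at most exponential growth. Indeed, first require $X_s\in(1-1/k)\overline\Omega$ at finitely many dyadic times in $[0,S]$. Then refine the times and let $k\to\infty$, using dominated convergence in both limits.

## 3. Theoretical discussions

We use the operator
$$P'\psi=\partial_t\psi+v\cdot\nabla_x\psi+\sigma\Delta_v\psi-\beta v\cdot\nabla_v\psi$$
and, for $\psi$ of bounded velocity support, Green's formula
$$\Big[\int_{\mathcal O}w\psi\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\!\!\int_\gamma(v\cdot n_x)w\psi=\int_{t_1}^{t_2}\!\!\int_{\mathcal O}(\psi Pw+wP'\psi). \tag{3.1}$$
We always apply it first on a slightly smaller domain in $(t,x)$. The boundary terms contain no derivatives of $w$, so continuity suffices to pass to the limit.

### 3.1. On the convergence of nonnegative approximations

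**Theorem 3.1.** *Let $f\ge0$ be a classical solution, and let $(f_j,H_j)$ be admissible for the same data. Assume one of the following:*

*(a) the boundary condition is inflow and $d=1$;*

*(b) the boundary condition is specular;*

*(c) the boundary condition is inflow and $\sup_j\int_{Q_{R_j}}(f_j+f)<\infty$.*

*Then $f_j\to f$ in $L^\infty(0,T;L^2(\mathcal O_R))$ for every $R$. In cases (a) and (b), there is at most one nonnegative classical solution.*

*Proof.* Uniqueness follows from convergence by taking a constant sequence.

We have $Pf_j=a_j+\sigma\nabla_v\cdot b_j$, where $a_j,b_j$ are the first two residuals in the loss. Let $\Phi\in C^2(\mathbb R)$ be convex, with $0\le\Phi(s)\le|s|$ and $\Phi''$ bounded. Put
$$u_j=e^{-d\beta t}(f_j-f),\qquad w_j=e^{d\beta t}\Phi(u_j).$$
Then $0\le w_j\le|f_j-f|\le f_j+f$. The chain rule and Young's inequality give
$$Pw_j\le\Phi'(u_j)a_j+\tfrac\sigma4\Phi''(u_j)|b_j|^2+\sigma\nabla_v\cdot(\Phi'(u_j)b_j).$$
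Against a fixed test function, the right side contributes $o(1)$ as $j\to\infty$. So do the initial values of $w_j$ and, in the inflow case, its values on $\gamma_-$. In the specular case the whole wall term is $o(1)$, for $w_j$ and for $f_j$, if $\psi$ depends only on $(t,|v|)$.

*Step 1: reduction.* Take $\Phi(s)=\sqrt{1+s^2}-1$ and $\psi=\zeta(e^{\beta t}v/R)$. Here $\zeta\ge0$ is a smooth radial cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. Then $P'\psi=\sigma\Delta_v\psi$, so for $R\ge e^{\beta T}R'$,
$$\limsup_j\sup_t\int_{\mathcal O_{R'}}w_j\le\frac C{R^2}\limsup_j\int_{Q_{2R}}|f_j-f|. \tag{3.2}$$
Local boundedness gives $w_j\ge c_{R'}|f_j-f|^2$ on $Q_{R'}$. It therefore suffices to show that the right side of (3.2) tends to zero as $R\to\infty$. This is immediate in case (c).

*Step 2: a growth bound in case (a).* Let $\phi(s)=(1-s^2)_+^3$. For $b\ge0$ and $\lambda=6\sigma+b^2/\sigma$,
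$$\lambda\phi-b|\phi'|+\sigma\phi''\ge0. \tag{3.3}$$
Indeed, where $q=1-s^2>0$, the left side is $q(\lambda q^2-6b|s|q-6\sigma q+24\sigma s^2)$. Now use $6b|s|q\le b^2q^2/\sigma+9\sigma s^2$ and $q\le q^2+s^2$.

Fix a small $\eta>0$. Let $R\ge3$, $0\le t_1\le T-\eta$ and $\ell=\eta/(R+1)$. Let $c(t)$ be affine, with $c(t_1)=R$ and $c(t_1+\ell)=2$, and set
$$\psi=e^{\lambda(t-t_1)}\phi(v-c(t)),\qquad b=R/\ell+\beta(R+1).$$
By (3.3), $P'\psi\ge0$ on $[t_1,t_1+\ell]$. Also $\lambda\ell\le C_\eta R^3$.

Integrate the equation for $f_j+f$ against $\psi$ over
$$t_1<t<t_1+\ell,\qquad -1<x<1-\eta+(R+1)(t-t_1).$$
On the support of $\psi$ we have $1\le v\le R+1$. Since $f_j+f\ge0$, the flux through each spatial endpoint is inward. Thus the weighted mass at time $t_1$ is at most that at time $t_1+\ell$, up to an $o(1)$ term uniform in $t_1$. The latter mass involves only $1\le v\le3$. Hence, with $K>0$ independent of $R$,
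$$\limsup_j\int_0^{T-\eta}\!\int_{-1}^{1-\eta}\!\int_R^{R+1/2}(f_j+f)\,dv\,dx\,dt\le e^{KR^3}. \tag{3.4}$$

*Step 3: propagation in case (a).* We run Tychonoff's uniqueness argument with $x$ in the role of time. Choose $M$ with $|u_j|\le M$ on $Q_2$ for large $j$, and now choose $\Phi$ with
$$(|s|-M-1)_+\le\Phi(s)\le(|s|-M)_+.$$
Then $w_j=0$ on $Q_2$. Put $W_j=\int_0^{T-\eta}w_j\,dt$. Call $x_0$ *good* if $W_j(x_0,\cdot)\to0$ in $L^1(0,R)$ for every $R$. The point $-1$ is good because the boundary loss tends to zero.

Suppose $x_0$ is good. Solve $k'=(9\sigma+3\beta)k^2$ with $k(x_0)=K+1$. Then $k\le2(K+1)$ on $[x_0,x_0+\ell_0]$, with $\ell_0>0$ independent of $x_0$. For $v\ge1$,
$$P'e^{-k(x)v^3}=\big(-k'v^4+9\sigma k^2v^4-6\sigma kv+3\beta kv^3\big)e^{-kv^3}\le0.$$
Let $\zeta_R$ be a translate of a fixed smooth cutoff, equal to $1$ for $v\le R$ and to $0$ for $v\ge R+1/2$. Test with $\psi=e^{-kv^3}\zeta_R$ on $(0,T-\eta)\times(x_0,x_1)\times(1,\infty)$, where $x_1\le\min(x_0+\ell_0,1-\eta)$. By (3.4),
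$$\limsup_j\int_1^R vW_j(x_1,v)e^{-k(x_1)v^3}dv\le CR^2e^{-(K+1)R^3}e^{KR^3}.$$
Letting $R\to\infty$ shows that $x_1$ is good. By iteration, every point of $[-1,1-\eta]$ is good.

The symmetry $(x,v)\mapsto(-x,-v)$ handles negative velocities. As $\eta$ is arbitrary, local boundedness gives $w_j\to0$ in $L^1(Q_R)$ for every $R$. Since $|u_j|\le M+1+\Phi(u_j)$, the right side of (3.2) is $O(1/R)$.

*Step 4: case (b).* Repeat Step 2 on all of $\Omega$, with $\ell=\eta$ and $\psi=e^{\lambda(t-t_1)}\phi(|v|-c(t))$. Take $b=R/\eta+\beta(R+1)+\sigma(d-1)$. This gives
$$\limsup_j\int_0^{T-\eta}\!\int_\Omega\int_{R<|v|<R+1/2}(f_j+f)\le e^{KR^2}.$$
Use $\Phi$ from Step 1 and test with $e^{-k(t)|v|^2}\zeta_R(|v|)$, where $k'=(4\sigma+2\beta)k^2$ and $k(t_1)=K+1$. We have $P'e^{-k|v|^2}\le0$, and the cutoff terms contribute $O(Re^{-R^2})$ in the limit $j\to\infty$.

As in Step 3, the property that $w_j(t)\to0$ in every $L^1(\mathcal O_R)$ propagates from $t=0$ to $T-\eta$ in steps of fixed length. By local boundedness, the right side of (3.2) is zero. ∎

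**Remark 3.2.** Both local boundedness and nonnegativity are needed in case (a).

If $|v'|>R$, then (2.1) shows that $p_t(z',\cdot)$ is continuous on $\overline{Q_R}$ with zero data. Arbitrarily large multiples of it can be added without changing the loss.

For signed solutions, use Tychonoff's series $\sum_k a_k(t,x)v^k/k!$ with $a_1=0$ and
$$\sigma a_{k+2}=\partial_ta_k+k\partial_xa_{k-1}-\beta(k+1)a_k.$$
Take $a_0\ne0$ of Gevrey order $3/2$, compactly supported in $(0,T)\times(-1,1)$. The recursion bounds $a_k$ and each fixed derivative by $C^{k+1}k^{5k/6}$. The series therefore converges to a nonzero solution with zero data.

### 3.2. On the failure of uniqueness in higher dimensions

**Theorem 3.3.** *Let $d\ge2$. The absorbing problem with $f_0=0$ has a classical solution $G$, defined for all $t\ge0$, with the following properties.*

*(i) For every $t>0$, $\ 0<G(t,x,v)\le C_te^{-c_t|v|^2}$ on $\mathcal O$.*

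*(ii) There are $c,C>0$ such that, for all small $t>0$,*
$$\sup_{x\in\overline\Omega,\ |v|\le c/t}G(t,x,v)\le e^{-c/t^3},\qquad e^{c/t^3}\le\int_{\mathcal O}G(t)\le e^{C/t^3}.$$

*(iii) There is $K>0$ such that $G\le C_Te^{K|v|^3}$ on $[0,T]\times\overline{\mathcal O}$ for every $T$.*

Adding multiples of $G$ shows that no nonnegative classical solution of the inflow problem is unique when $d\ge2$. For example, a solution with Maxwellian initial and inflow data can leave equilibrium while having finite mass, energy and entropy at each time.

The exponent in (iii) cannot be lowered.

**Proposition 3.4.** *In any dimension, a classical solution with zero initial and inflow data vanishes if $|f|\le Ce^{K|v|^3}$ with $K<1/(9\sigma D)$.*

*Proof.* The barrier is modeled on the self-similar variable $v^3/(9x)$ familiar from [9]. Choose $A>9\sigma$, $\eta>0$ and $\vartheta\in(0,1)$ with $K<\vartheta^3/(A(D+\eta))$. Choose finitely many unit vectors $\omega$ with $\max_\omega v\cdot\omega\ge\vartheta|v|$ for all $v$. For each of them put
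$$u=(v\cdot\omega)_+,\qquad k(x)=\frac1{A\big(\eta+\max_{y\in\overline\Omega}(y-x)\cdot\omega\big)},\qquad\psi_\omega=e^{ku^3}.$$
Since $k$ is bounded above and away from zero, there is $\lambda$ with
$$P\psi_\omega=\big((A-9\sigma)k^2u^4-6\sigma ku-3\beta ku^3-d\beta\big)\psi_\omega\ge-\lambda\psi_\omega.$$
Thus $\Psi=e^{\lambda t}\sum_\omega\psi_\omega$ satisfies $P\Psi\ge0$, and $f/\Psi\to0$ uniformly as $|v|\to\infty$.

For $\varepsilon>0$, the function $w=e^{-2d\beta t}(\pm f-\varepsilon\Psi)_+^3$ satisfies $Pw\le0$. It has bounded velocity support and zero initial and inflow values. Integration gives $w=0$. Now let $\varepsilon\to0$. ∎

### 3.3. On positive networks with the wrong limit

**Theorem 3.5.** *Let $d\ge2$, and let $f\ge0$ be a classical solution of the inflow problem that extends to a $C^2$ function near $[0,T]\times\overline{\mathcal O}$. There is an admissible sequence of tanh networks with one hidden layer such that $f_j\to f+G$ uniformly on every $Q_R$.*

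*Proof.* Extend $G$ by zero to $t<0$. It is a distributional solution in $\mathbb R\times\mathcal O$, hence smooth there by Hörmander's theorem [6]. Testing the identity $P(G^2)=d\beta G^2-2\sigma|\nabla_vG|^2$ with a velocity cutoff shows that $\nabla_vG\in L^2(Q_R)$.

For $0<\theta<1$, write $F_\theta(t,x,v)=F(\theta^2t,\theta^3x,\theta v)$. By convexity, $G_\theta$ is smooth near $\overline{Q_R}$. As $\theta\to1$, it converges uniformly to $G$ on $\overline{Q_R}$, and
$$PG_\theta=\beta(\theta^2-1)\big(\nabla_v\cdot(vG)\big)_\theta\longrightarrow0\quad\text{in }L^2(Q_R).$$
Take $R_j=j$ and $F=f+G_\theta+\eta$ with $\eta>0$. For $\theta$ close to $1$ and $\eta$ small, both $Loss_j(F,\nabla_vF)$ and $\sup_{Q_j}|F-f-G|$ are less than $1/j$.

By Theorem 2.2, approximate $F$ and $\nabla_vF$ in $C^1(\overline{Q_j})$ closely enough to preserve these inequalities and positivity. Concatenating the hidden layers gives a single network. ∎

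## 4. Construction of the positive solution

Throughout this section $d\ge2$. Constants may depend on $\Omega,\sigma,\beta$, but not on the starting point of the process.

### 4.1. On the mean path of a surviving particle

Fix $z\in\mathcal O$ and a horizon $S\in(0,1]$. Set
$$\mathbb Q=\mathbb P_z(\,\cdot\mid\tau>S),\qquad m(t)=\mathbb E_{\mathbb Q}X_t\quad(0\le t\le S).$$
Then $m(t)\in\Omega$ and $\dot m(t)=\mathbb E_{\mathbb Q}V_t$. The centered free velocity is $\sqrt{2\sigma}\int_0^te^{-\beta(t-s)}dB_s$, whatever $z$ is. Applying (2.3) to maxima over finitely many times, and to exponentials, gives
$$\mathbb E_{\mathbb Q}\sup_{s\le t}|V_s-\dot m(s)|\le\tfrac12C_1\sqrt t,\qquad\mathbb Q\big(\omega\cdot(V_t-\dot m(t))\ge u\big)\le e^{-u^2/(4\sigma t)} \tag{4.1}$$
for $|\omega|=1$ and $u\ge0$. Hence the set of paths
$$E_t=\Big\{\tau>S,\ \sup_{s\le t}|V_s-\dot m(s)|\le C_1\sqrt t\Big\}$$
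has $\mathbb Q(E_t)\ge1/2$. On this set, $|X-m|\le C_1t^{3/2}$ throughout $[0,t]$. Fix $t_0\le1$ with $C_1\sqrt{t_0}\le1$ and $C_1t_0^{3/2}<r/2$.

Write $L_\varepsilon y=\ddot y+\beta\varepsilon\dot y$ and
$$\langle y,h\rangle=\frac1{2\sigma}\int_0^SL_1y\cdot L_1h\,dt,\qquad\|h\|^2=\langle h,h\rangle,\qquad I(h)=\frac1{\sqrt{2\sigma}}\int_0^SL_1h\cdot dB.$$
The functional $k\mapsto\mathbb E_{\mathbb Q}\int_0^Sk\cdot dB$ is bounded on $L^2(0,S)$, so it is represented by some $\xi\in L^2$. Averaging the stochastic equation gives $m\in H^2(0,S)$ and $L_1m=\sqrt{2\sigma}\,\xi$. Thus $\mathbb E_{\mathbb Q}I(h)=\langle m,h\rangle$, and (2.3) gives $\operatorname{Var}_{\mathbb Q}I(h)\le\|h\|^2$.

Let $h\in H^2(0,S)$ with $h(0)=\dot h(0)=0$. The Cameron-Martin formula reads
$$\mathbb P_z(E_t+h)=\mathbb E_z\big[\mathbf 1_{E_t}e^{-I(h)-\|h\|^2/2}\big].$$
By Chebyshev's inequality, the part of $E_t$ where $I(h)\le\langle m,h\rangle+2\|h\|$ has $\mathbb Q$-probability at least $1/4$. Therefore
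$$\mathbb P_z(E_t+h)\ge\mathbb P_z(\tau>S)\exp\big(-\langle m,h\rangle-\|h\|^2-4\big). \tag{4.2}$$

**Lemma 4.1.** *Let $t\le S$, and let $\chi:[0,S]\to[0,1]$ be smooth and vanish on $[t,S]$. Let $y$ be an $H^2$ curve that, on the support of $\chi$, lies in $\Omega$ at distance greater than $C_1t^{3/2}$ from $\partial\Omega$. If $h=\chi(y-m)$ satisfies $h(0)=\dot h(0)=0$, then*
$$\langle m,h\rangle+\|h\|^2\ge-4.$$

*Proof.* On $E_t$, the path $X+h=(1-\chi)X+\chi(y+X-m)$ stays in $\Omega$ by convexity. Thus $E_t+h\subset\{\tau>S\}$, and (4.2) gives the claim. ∎

For any curve, write $y^\varepsilon(s)=y(\varepsilon s)$. For $x=m^\varepsilon$ and the correspondingly rescaled $h=\chi(y-x)$, the lemma becomes
$$\int L_\varepsilon x\cdot L_\varepsilon h+\int|L_\varepsilon h|^2\ge-8\sigma\varepsilon^3. \tag{4.3}$$

Let $\mathcal M$ be the set of curves $x\in H^2_{loc}((0,\infty);\overline\Omega)$ such that
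$$\int\ddot x\cdot\big(\chi(y-x)\big)''\,dt\ge0 \tag{4.4}$$
whenever $0\le\chi\in C_c^\infty(0,\infty)$ and $y$ is an $H^2$ curve in $\overline\Omega$, defined on an interval containing the support of $\chi$. This set is invariant under $x\mapsto x(a\,\cdot+b)$ for $a>0$ and $b\ge0$. For the unit disk it contains $x(t)=(\cos\log t,\sin\log t)$, since $x^{(4)}=-10t^{-4}x$.

**Lemma 4.2.**

*(i) If $4\varepsilon\le\min(S,t_0)$, then $\|m^\varepsilon\|_{H^2(1,2)}\le C$.*

*(ii) Let $m_j$ be mean paths with $S=1$ and arbitrary starting points $z_j$, and let $\varepsilon_j\to0$. A subsequence of $m_j^{\varepsilon_j}$ converges in $C^1_{loc}(0,\infty)$ to some $x\in\mathcal M$.*

*(iii) If also $z_j=(x_*,\omega/\varepsilon_j)$ with $|x_*|\le r$ and $|\omega|=1$, then $x(0+)=x_*$ and $\dot x(0+)=\omega$.*

*(iv) The set $\mathcal M$ is compact in $C^1_{loc}(0,\infty)$, and its elements satisfy*
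$$t|\dot x(t)|+t^3\int_t^\infty|\ddot x|^2\le C. \tag{4.5}$$

*Proof.* (i) In (4.3) take $y=0$ and $\chi=\phi^4/2$, where $\phi\in C_c^\infty(1/2,4)$, $0\le\phi\le1$, and $\phi=1$ on $[1,2]$. Since $x$ is bounded,
$$L_\varepsilon h=-\chi\ddot x+O(\phi^3|\dot x|+\phi^2).$$
Put $J^2=\int\phi^4|\ddot x|^2$ and $N^2=\int\phi^2|\dot x|^2$. As $\chi-\chi^2\ge\phi^4/4$, inequality (4.3) gives
$$J^2\le C(J+N+1)(N+1).$$
Integration by parts gives
$$N^2=-\int\phi^2x\cdot\ddot x+\frac12\int(\phi^2)''|x|^2\le C(J+1).$$
Hence $J^2\le C(1+J)^{3/2}$, so $J$ and $N$ are bounded.

(ii) Applying (i) at the scales $a\varepsilon_j$ bounds $x_j=m_j^{\varepsilon_j}$ in $H^2_{loc}(0,\infty)$. A subsequence converges weakly there and strongly in $C^1_{loc}$.

Given $\chi,y$ as in (4.4), use (4.3) with $\theta\chi$ and $(1-\eta)y$ for small $\theta,\eta>0$. This is allowed for large $j$, since $(1-\eta)y$ stays at distance at least $2r\eta$ from the wall. The second integral is $O(\theta^2)$. Every term of the first integral converges, except possibly $-\theta\int\chi|\ddot x_j|^2$, which is weakly upper semicontinuous. Let $j\to\infty$, divide by $\theta$, and let $\theta\to0$ and then $\eta\to0$. This gives (4.4).

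(iii) Repeat the proof of (i) with $y(s)=x_*+\frac r2\sin(2s/r)\,\omega$, and with $\phi=1$ on $[0,2]$ and supported in $[0,4)$. Then $h(0)=\dot h(0)=0$. The integration by parts has the additional bounded term $-x_*\cdot\omega$. So $x_j$ is bounded in $H^2(0,2)$, and the convergence is $C^1$ up to $0$.

(iv) Elements of $\mathcal M$ satisfy (4.3) with $\varepsilon=0$, so the proofs of (i) and (ii) apply to them. Scaling and dyadic summation give (4.5). ∎

### 4.2. On curves of least acceleration

Call $t>0$ a *contact time* of $x$ if $x(t)\in\partial\Omega$. At such a time $\dot x(t)$ is tangent to $\partial\Omega$, because $x$ is $C^1$ and stays in $\overline\Omega$. Let $\mathcal M_0$ be the set of eventually constant curves in $\mathcal M$.

**Lemma 4.3.** *Let $x\in\mathcal M$.*

*(i) We have $x^{(4)}=-n_{x(t)}\,\mu$, where $\mu\ge0$ is a locally finite measure carried by the contact times.*

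*(ii) If $\dot x(t_1)=0$ for some $t_1>0$, then $x\in\mathcal M_0$. If $t_1$ is a contact time, then*
$$\int_{t_1}^\infty|\ddot x|^2\le C_2|\dot x(t_1)|^3.$$

*(iii) If $x\in\mathcal M_0$ is not constant, then*
$$x(t)=p-b\,(1-t/t_1)_+^3\,n_p \tag{4.6}$$
*for some $p\in\partial\Omega$, $0<b\le D$ and $t_1>0$. Moreover, $\mathcal M_0$ is closed.*

*Proof.* (i) For constant $y=q\in\overline\Omega$, (4.4) says that $(q-x)\cdot x^{(4)}$ is a nonnegative distribution, hence a measure. Subtract the case $q=0$ from the cases where $q$ is $r$ times a coordinate vector. This shows that $x^{(4)}$ is a vector measure.

Write $x^{(4)}=-N\mu$ with $|N|=1$. Using a countable dense set of $q$, we find that for $\mu$-almost every time, $N\cdot(x-q)\ge0$ for all $q\in\overline\Omega$. At such times $x\in\partial\Omega$ and $N=n_x$.

(ii) Let $y$ be an eventually constant $H^2_{loc}$ curve in $\overline\Omega$ that equals $x$ up to time $t_1$. In (4.4), take $\chi=1$ on $[t_1,\ell]$, decreasing to zero on $[\ell,2\ell]$. By (4.5), the last interval contributes $O(\ell^{-3})$. Letting $\ell\to\infty$ and using the Cauchy-Schwarz inequality gives
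$$\int_{t_1}^\infty|\ddot x|^2\le\int_{t_1}^\infty|\ddot y|^2.$$
If $\dot x(t_1)=0$, take $y$ constant after $t_1$. At a contact time with nonzero velocity, rescale so that $|\dot x(t_1)|=1$. Since $\partial\Omega$ is $C^2$, there is an interior tangent ball of uniform radius. Let $y$ follow a great circle of this ball and come to rest in unit time.

(iii) Let $t_1>0$ be minimal such that $x$ equals a constant $p$ on $[t_1,\infty)$. By (i), for $t<t_1$,
$$x(t)-p=-\frac16\int_{(t,t_1]}(s-t)^3n_{x(s)}\,\mu(ds). \tag{4.7}$$
Minimality gives $\mu((t,t_1])>0$ for every $t<t_1$. Hence $p\in\partial\Omega$.

Let $\Pi$ be the orthogonal projection onto $n_p^\perp$, and put $w=\Pi(x-p)$. Near $p$ the boundary is a $C^2$ graph, so $|\Pi n_q|\le C|\Pi(q-p)|$ for boundary points $q$ near $p$. For $t$ close to $t_1$, (4.7) gives
$$\sup_{[t,t_1]}|w|\le C(t_1-t)^3\mu((t,t_1])\sup_{[t,t_1]}|w|.$$
Thus $w=0$ near $t_1$. The curve then lies on the normal line, where the only nearby boundary point is $p$.

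Consequently $n_{x(s)}=n_p$ in (4.7), which shows that $x(t)\ne p$ just before $t_1$. So $\mu$ is a single atom near $t_1$, and $x(t)=p-c(t_1-t)^3n_p$ there, with $c>0$.

This formula persists backward up to the preceding contact time, if there is one. At that time the velocity would point toward interior points of $\Omega$. This is impossible, since a tangent line to a convex domain does not meet the domain. Hence (4.6) holds for all $t>0$.

Finally, a limit of curves (4.6) is constant if $t_1\to0$ or $t_1\to\infty$, and is eventually constant if $t_1$ has a finite positive limit. Thus $\mathcal M_0$ is closed. ∎

**Lemma 4.4.** *There is $\delta>0$ such that $\liminf_{t\to\infty}t|\dot x(t)|\ge\delta$ for every $x\in\mathcal M\setminus\mathcal M_0$.*

*Proof.* Let $\mathcal G$ consist of the $x\in\mathcal M$ such that $\int_0^\infty|\ddot x|^2\le C_2$, $x(0)\in\partial\Omega$, and $\dot x(0)$ is a unit tangent vector. This set is compact in $C^1_{loc}[0,\infty)$. It does not meet $\mathcal M_0$, because the initial velocity in (4.6) points toward interior points of $\Omega$.

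By Lemma 4.3(ii), no curve in $\mathcal G$ ever has zero velocity. None has $x^{(4)}=0$ on $(1,\infty)$, since a bounded polynomial is constant. By compactness, there are $\Lambda_0>1$ and $\delta_0>0$ such that every $x\in\mathcal G$ satisfies
$$x^{(4)}\not\equiv0\ \text{ on }(1,\Lambda_0),\qquad|\dot x|\ge\delta_0\ \text{ on }[0,\Lambda_0].$$
In particular, each has a contact time in $(1,\Lambda_0)$.

Now let $x\in\mathcal M\setminus\mathcal M_0$. It is not a polynomial, so it has a contact time $t_1$. Given a contact time $t_k$, put $u_k=|\dot x(t_k)|>0$. Then $x(t_k+\cdot/u_k)\in\mathcal G$. Hence there is a contact time $t_{k+1}\ge t_k+1/u_k$ with $|\dot x|\ge\delta_0u_k$ on $[t_k,t_{k+1}]$.

The $u_k$ are bounded by (4.5), so $t_k\to\infty$. For $k\ge2$ and $t\in[t_k,t_{k+1}]$, we have $t\ge1/u_{k-1}$ and $|\dot x(t)|\ge\delta_0^2u_{k-1}$. Take $\delta=\delta_0^2$. ∎

### 4.3. On the speed of the mean path

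Fix $p\in\partial\Omega$. Since $d\ge2$, we can choose $x_*$ with $|x_*|\le r$ off the normal line at $p$. Put $\omega=(p-x_*)/|p-x_*|$. This choice is the step that fails on an interval.

**Proposition 4.5.** *There are $a_*,t_*,\delta_*>0$ and $\varepsilon_j\to0$ such that the mean paths $m_j$, with $S=1$ and $z_j=(x_*,\omega/\varepsilon_j)$, satisfy*
$$|\dot m_j(t)|\ge\delta_*/t\qquad\text{for }a_*\varepsilon_j\le t\le t_*.$$

*Proof.* Extend the mean paths affinely past time $1$, and work in the metrizable space $C^1_{loc}((0,\infty);\mathbb R^d)$. The set
$$\mathcal A=\{x\in\mathcal M:\ t|\dot x(t)|\ge\delta\text{ for all }t>0\}$$
is compact and disjoint from the closed set $\mathcal M_0$. Choose an open set $\mathcal U\supset\mathcal A$ whose closure does not meet $\mathcal M_0$.

For $x\in\mathcal M\setminus\mathcal M_0$, Lemma 4.4 shows that every limit point of $x^a$ as $a\to\infty$ lies in $\mathcal A$. Since $\mathcal M$ is compact,
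$$x^a\in\mathcal U\quad\text{for all sufficiently large }a. \tag{4.8}$$

We claim that there are $\Lambda\ge2$ and $t_*,\delta_*>0$ with the following property. For any starting point, if $\varepsilon\le t_*$ and $m^\varepsilon\in\mathcal U$, then
$$m^{a\varepsilon}\in\mathcal U\ \text{ for some }a\in[2,\Lambda],\qquad|(m^\varepsilon)'|\ge\delta_*\ \text{ on }[1,\Lambda]. \tag{4.9}$$

Suppose the first assertion fails for every choice of $\Lambda$ and $t_*$. Then there are mean paths $m_l$ and scales $\varepsilon_l\to0$ with $m_l^{\varepsilon_l}\in\mathcal U$, but $m_l^{a\varepsilon_l}\notin\mathcal U$ for $2\le a\le l$. Lemma 4.2(ii) gives a limit $x\in\mathcal M\cap\overline{\mathcal U}$ with $x^a\notin\mathcal U$ for all $a\ge2$. This contradicts (4.8).

With $\Lambda$ now fixed, suppose the second assertion fails for arbitrarily small $t_*$ and $\delta_*$. We obtain a limit in $\mathcal M\cap\overline{\mathcal U}$ whose velocity vanishes somewhere in $[1,\Lambda]$. It belongs to $\mathcal M_0$ by Lemma 4.3(ii), again a contradiction. This proves (4.9).

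By Lemma 4.2(ii) and (iii), choose $\varepsilon_j\to0$ so that $m_j^{\varepsilon_j}\to x\in\mathcal M$, with $x(0+)=x_*$ and $\dot x(0+)=\omega$. The ray from $x_*$ in direction $\omega$ meets the wall only at $p$, and $\omega\ne n_p$. Hence $x\notin\mathcal M_0$ by (4.6).

By (4.8), there is $a_*$ with $m_j^{a_*\varepsilon_j}\in\mathcal U$ for all large $j$. Iterating (4.9) covers $[a_*\varepsilon_j,t_*]$ by intervals $[\varepsilon,\Lambda\varepsilon]$ on which $|\dot m_j(t)|\ge\delta_*/\varepsilon\ge\delta_*/t$. ∎

### 4.4. On the normalized densities

With $z_j$ as in Proposition 4.5, define
$$G_j(t,z)=\frac{p_t(z_j,z)}{\mathbb P_{z_j}(\tau>1)},\qquad\nu_t(dz)=G_j(t,z)\,dz.$$

**Lemma 4.6.** *There are $c,C,\bar t>0$, independent of $j$, such that for $2a_*\varepsilon_j\le t\le\bar t$,*
$$e^{c/t^3}\le\nu_t(\mathcal O)\le e^{C/t^3},\qquad\sup_{\overline{\mathcal O}}G_j(t)\le e^{C/t^3},\qquad\sup_{x\in\overline\Omega,\ |v|\le c/t}G_j(t)\le e^{-c/t^3}.$$

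*Proof.* All times below are small, with thresholds independent of $j$. Put $\pi(z)=\mathbb P_z(\tau>1)$ and $\mathbb Q_j=\mathbb P_{z_j}(\cdot\mid\tau>1)$. The Markov property gives, for Borel sets $A\subset\mathcal O$,
$$\int_A\pi\,d\nu_t\le\mathbb Q_j(Z_t\in A). \tag{4.10}$$

*Step 1: survival from an interior point.* For $u\ge1$ and $\eta>0$,
$$\pi(x,v)\ge e^{-C_\eta u^3}\quad\text{if }\operatorname{dist}(x,\partial\Omega)\ge\eta\text{ and }|v|\le u. \tag{4.11}$$
To see this, fix a smooth compactly supported $\rho$ with $\rho(0)=0$, $\rho'(0)=1$ and $|\rho|\le1$. Put $\ell=\eta/(2u)$ and $y(t)=x+\ell\rho(t/\ell)v$. Then $|y-x|\le\eta/2$ and $\|y\|^2\le C_\eta u^3$. The Cameron-Martin formula and Gaussian symmetry give
$$\mathbb P_z\Big(\sup_{[0,1]}|X-y|<\eta/2\Big)\ge e^{-\|y\|^2/2}\,\mathbb P_z\Big(\sup_{[0,1]}|X-\mathbb E_zX|<\eta/2\Big).$$
The last probability is positive and independent of $z$, which proves (4.11).

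*Step 2: rough bounds.* Let $\mathcal B=\{|x|\le r,\ |v|\le1\}$. In this step only, let $m$ be the mean path from $z_j$ with horizon $S=2t\le t_0$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ near $1$. Set $h(s)=-\chi(s/t)m(s)$ on $[0,t]$, and extend it as a $C^1$ function with $L_1h=0$ on $[t,2t]$. Lemma 4.2(i), with $\varepsilon=t/2$, gives $|\langle m,h\rangle|+\|h\|^2\le Ct^{-3}$.

On $E_t$, the path $X+h=(1-\chi)X+\chi(X-m)$ stays in $\Omega$ up to time $t$, and its state at that time lies in $\mathcal B$. By (4.2),
$$\nu_t(\mathcal B)\ge e^{-C/t^3}\nu_{2t}(\mathcal O).$$
We have $\nu_{2t}(\mathcal O)\ge1$, while $\nu_t(\mathcal B)\le C$ by (4.10) and (4.11). Therefore, for all small $t$,
$$\nu_t(\mathcal B)\ge e^{-C_3/t^3},\qquad\nu_t(\mathcal O)\le e^{C_3/t^3}. \tag{4.12}$$

*Step 3: slow particles, up to the wall.* For $t\ge a_*\varepsilon_j$, Proposition 4.5 and (4.1) give
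$$\mathbb Q_j\big(|V_t|\le\delta_*/(2t)\big)\le e^{-c_1/t^3},\qquad c_1=\delta_*^2/(16\sigma). \tag{4.13}$$
Let $\theta\in(0,1)$ and $t\le\kappa\le\delta_*/2$. Set
$$A=\Omega\times\{|v|\le\kappa/t\},\qquad A_\theta=(1-\theta)A+\theta\mathcal B.$$
Points of $A_\theta$ have speed at most $\kappa/t$ and distance at least $\theta r$ from the wall. By (4.10), (4.11) and (4.13),
$$\nu_t(A_\theta)\le\exp\big((C_{\theta r}\kappa^3-c_1)/t^3\big).$$
The paths with $\tau>t$ form a convex set, so log-concavity of the Gaussian law gives
$$\nu_t(A)^{1-\theta}\nu_t(\mathcal B)^\theta\le\nu_t(A_\theta).$$
Choose $\theta$ with $C_3\theta\le c_1/4$, and then $\kappa$ with $C_{\theta r}\kappa^3\le c_1/4$. Using (4.12), we conclude that
$$\nu_t\big(\Omega\times\{|v|\le\kappa/t\}\big)\le e^{-c_1/(2t^3)}. \tag{4.14}$$

*Step 4: pointwise bounds.* For $0<s<t$,
$$G_j(t,z)=\int p_s(z',z)\,\nu_{t-s}(dz'). \tag{4.15}$$
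Taking $s=t/2$ and using (2.1) and (4.12) gives $G_j(t)\le e^{C/t^3}$.

Next let $|v|\le\kappa/(4t)$ and $s=\eta t$ with $\eta\le1/2$. If $|v'|>\kappa/(t-s)$ and $e^{-\beta s}\ge1/2$, then $|v-e^{-\beta s}v'|\ge\kappa/(4t)$. Split (4.15) at this value of $|v'|$. By (2.1), (4.12) and (4.14),
$$G_j(t,z)\le C(\eta t)^{-2d}\Big[e^{-c_1/(2t^3)}+\exp\Big(\frac{8C_3}{t^3}-\frac{\kappa^2}{64\sigma\eta t^3}\Big)\Big].$$
For a sufficiently small fixed $\eta$, this is at most $e^{-c/t^3}$ when $t$ is small.

*Step 5: the lower bound on the mass.* For large $|v|$, put $\ell=4D/|v|$. The free mean displacement at time $\ell$ in the direction of $v$ is at least $2D$, and its variance is at most $\sigma\ell^3$. Hence $\mathbb P_{(x,v)}(\tau>1/2)\le e^{-c|v|^3}$. By (4.13) and the Markov property,
$$\tfrac12\le\mathbb Q_j\big(|V_t|>\delta_*/(2t)\big)\le e^{-c/t^3}\nu_t(\mathcal O).$$
Decreasing $c$ completes the proof. ∎

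### 4.5. Proof of Theorem 3.3

By Lemma 4.6 and a diagonal argument, we may assume that for every large integer $k$, the functions $G_j(1/k,\cdot)$ converge weak-$*$ in $L^\infty(\mathcal O)$ to some $g_k\ge0$. By (4.15) and (2.2), for $t>1/k$ and $z\in\overline{\mathcal O}$,
$$G_j(t,z)\longrightarrow G(t,z):=\int_{\mathcal O}p_{t-1/k}(z',z)\,g_k(z')\,dz'. \tag{4.16}$$
As a pointwise limit of $G_j$, the function $G$ does not depend on $k$.

The convergence is dominated by $C_te^{-c_t|v|^2}$, locally uniformly in $t>0$. Hence $G$ satisfies this bound and all the bounds of Lemma 4.6. This proves (ii). It also shows that $g_k\ne0$ for large $k$, so $G>0$ in the interior by Theorem 2.3. This proves (i).

By (4.16), (2.2) and Theorem 2.3, $G$ is continuous on $(0,\infty)\times\overline{\mathcal O}$ and vanishes on $\gamma_-$. It solves $PG=0$ in distributions, so it is smooth in the interior by [6]. The first bound in (ii) shows that $G(t)\to0$ uniformly on each $\overline{\mathcal O_R}$ as $t\to0$. Thus $G$ is a classical solution with $G(0)=0$.

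Finally, let $t\le\bar t$. If $|v|\le c/t$, then $G\le1$. Otherwise,
$$G\le e^{C/t^3}\le e^{Cc^{-3}|v|^3}.$$
On $[\bar t,T]$ the function $G$ is bounded. This proves (iii). ∎

## 5. Conclusion

For nonnegative, locally bounded networks with growing cutoffs, the assumption at the velocity cutoff in [7] is unnecessary in its original setting, an interval with inflow or specular walls. The same holds for specular walls in higher dimensions.

For inflow walls in dimension $d\ge2$, the equation, the data and positivity do not determine the solution. Mass can arrive from infinite velocity, and positive networks with vanishing loss can converge to the resulting solution. A uniform bound on the total mass restores convergence, by Theorem 3.1(c). Mass control therefore has a role at absorbing walls as well, although [7] penalizes the mass only when it is conserved.

These results concern the continuous loss and make no claim about which solution an optimizer selects. We have not determined the critical constant $K$ between Proposition 3.4 and Theorem 3.3. The construction also leaves open nonconvex domains and domains with corners.
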